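\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Polynomial-Time Block Likelihood Learning of Restricted Boltzmann Machines and Deep Belief Networks with Nearly Linearly Many Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihoods of blocks of variables are tractable substitutes for the likelihood of a restricted Boltzmann machine, but they are not concave in its parameters. We give a block method that provably recovers the parameters in polynomial time. It applies to densely connected machines with $n$ visible units and up to $n/\mathrm{polylog}\,n$ hidden units, under boundedness and non-degeneracy conditions. It needs no mixing, correlation decay or incoherence, and the hidden states need not be decodable. The weights are recovered for any non-degenerate distribution of the hidden layer, and the method extends to dense sigmoid belief networks of any fixed depth.
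\end{abstract}

\section{Introduction}

Maximum likelihood estimation for a restricted Boltzmann machine (RBM)~\cite{Hinton} is obstructed by the normalizing constant. The pseudo-likelihood~\cite{Besag} and composite likelihoods (CLs)~\cite{Lindsay} avoid it by using conditional probabilities of blocks of variables. Yasuda, Kataoka, Waizumi and Tanaka~\cite{YKWT} averaged over all blocks of size $k$, at a cost of order $n^k$. They proved that this CL decreases to the log-likelihood as $k$ grows, and observed that the estimates of a small RBM improve with $k$. With one random block per datum, the asymptotic variance is known to decrease with $k$~\cite{Li}, while at low temperature a CL can be almost blind to the weights of the modes~\cite{Cai}. None of these results gives an algorithm that finds the parameters of an RBM, whose CLs are not concave.

Some assumption is needed, because RBMs can encode sparse parities with noise~\cite{BKMM}. The algorithms of~\cite{BKMM,BB} require sparse connections. The running time in~\cite{GKK} is exponential in the largest $\ell_1$ norm of the weights of a hidden unit, which is of order $\sqrt n$ for dense weights of size $n^{-1/2}$. The training dynamics of dense RBMs has been analyzed for a bounded number of hidden units~\cite{XKZ}. Among directed models, there are algorithms for sparse random deep networks with decodable layers~\cite{ABGM} and for noisy-or layers with independent hidden units~\cite{AGMR}.

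In this paper we recover dense RBMs with up to $n/\ln^6 n$ hidden units, to any inverse polynomial accuracy, in polynomial time (Proposition~\ref{p:rbm}). The exponent does not depend on the number of hidden units. We assume that the visible fields are bounded, that no visible unit has large leverage, that the weight matrix has an inverse polynomial least singular value, and that no hidden unit is frozen. With up to $n/\ln^7n$ hidden units, these conditions hold with high probability after a Gaussian perturbation of any RBM with bounded normalized widths and centered biases, at any fixed temperature (Proposition~\ref{p:random}).

The first part of the paper estimates the moments of the fields acting on the visible units, with no model for their distribution. We take gradient steps on the likelihoods of $O(\ln n)$ disjoint blocks, and multiply each term by a random complex weight whose moments of order at least two vanish. In expectation, the entire nonlinear iteration then behaves as if the data were noiseless. The latter part applies this to RBMs and to deep belief networks. Several ingredients have precedents. Imaginary noise is used to cancel Gaussian measurement error in~\cite{NS}, and our relaxed projection is inspired by the relaxed rank constraints of~\cite{JTK}. The final algebraic step is a moment version of blind binary source separation~\cite{vdV}.

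\section{Block Likelihood Estimation of Fields}

Let $s$ be a random vector in $[-K,K]^n$ with an arbitrary unknown distribution. We observe independent copies of $x\in\{\pm1\}^n$, where
\begin{equation}\label{e:model}
P(x\mid s)=\prod_{i=1}^n\frac{e^{s_ix_i}}{2\cosh s_i},\qquad t:=\E[x\mid s]=\tanh s .
\end{equation}
Scalar functions act coordinatewise, and $\circ$ is the coordinatewise product. We assume that $s-\E s$ lies in an unknown subspace whose orthogonal projector $\Pi$ has small \emph{leverage}:
\begin{equation}\label{e:lev}
\max_i\Pi_{ii}\le\tau_0:=\ln^{-6}n .
\end{equation}
This allows dimensions up to $n/\ln^6n$.

The constants $K,A\ge1$ are fixed and $n$ is large. The constant $C$ and the symbols $O$, $o$ may depend on $K$ and $A$, except that $O$ is absolute in an exponent of $n$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Running times count arithmetic operations and evaluations of elementary functions.

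The identity $s=t+(s-\tanh s)$ expresses $s$ as a fixed point of a map that contracts on bounded intervals. We need a complex version of this map. Put $L:=\ln^{9/8}n$ and $b:=\ln^{-5/4}n$, and define $f$ by $f(0)=0$ and
\[
f'(y)=\tfrac12\big[\tanh L(y+K+1)-\tanh L(y-K-1)\big].
\]
On the real line, $0\le f'\le1$ and $|f|\le K+1$, and $f(y)-y$ is negligible on $[-K,K]$. For $|\im y|\le1/L$, $f$ is holomorphic and $|f''|\le CL$. Outside the strip $|\im y|\le b$ we redefine $f$, by first applying to $\im y$ a smooth odd $1$-Lipschitz map that is the identity on $[-b,b]$ and is bounded by $2b$. Let
\[
\phi:=\tanh f,\qquad \chi:=f-\phi .
\]
The functions $f,\phi,\chi$ are bounded and smooth on $\mathbb C$ and commute with conjugation. In the strip they are holomorphic, with second derivatives $O(L)$. Since $Lb=o(1)$ and $\chi'=f'\tanh^2f$, the functions $f$ and $\phi$ are $2$-Lipschitz and $\chi$ is $\rho$-Lipschitz for a constant $\rho=\rho(K)<1$. We set $\rho_1:=(1+\rho)/2$.

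\subsection{Random Choice of Blocks}

We draw disjoint blocks $c_0,\dots,c_{T-1}$, where $T=O(\ln n)$. Each site that is not in an earlier block joins $c_k$ independently with probability $1/L$. Each site $i$ also receives an independent angle $\vartheta_i\in[-\pi,\pi]$ with density $(1+\frac12\cos\vartheta)/2\pi$, so that
\begin{equation}\label{e:phase}
\E e^{\mathrm i\vartheta_i}=\tfrac14,\qquad \E e^{\mathrm il\vartheta_i}=0\quad(l\ge2).
\end{equation}
Let $\omega_{k,i}:=4Le^{\mathrm i\vartheta_i}$ for $i\in c_k$, and $\omega_{k,i}:=0$ otherwise. Given the earlier blocks and their angles, the $\omega_{k,i}$ are independent, with $\E\omega_{k,i}^2=0$ and $\E|\omega_{k,i}|^2\le16L$. Their mean $\bar\omega_{k,i}$ is $0$ if $i$ has already been used, and $1$ otherwise.

Define the convex set of real symmetric matrices
\[
\mathcal K(\tau):=\{\Gamma:\ 0\preceq\Gamma\preceq I,\ \Gamma_{ii}\le\tau\text{ for all }i\}.
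\]
Fix $\tau=O(\tau_0)$, matrices $\Gamma_k\in\mathcal K(\tau)$, and real vectors $\mu_k$ with entries $O(L)$. The \emph{run} with labels $v\in[-1,1]^n$ starts from $Y_0=0$ and continues by
\begin{equation}\label{e:run}
Z_k=f(Y_k)+\omega_k\circ\big(v-\phi(Y_k)\big),\qquad Y_{k+1}=\mu_k+\Gamma_k(Z_k-\mu_k).
\end{equation}
For $v=x$, the first equation is a weighted gradient step on the log-likelihood of the block $c_k$, taken at the field $f(Y_k)$. It can also be written as
\begin{equation}\label{e:run2}
Z_k=v+\chi(Y_k)+(\omega_k-1)\circ\big(v-\phi(Y_k)\big).
\end{equation}
We always have $|Y_k|,|Z_k|\le n$.

Put $\zeta_k:=\Gamma_k^{1/2}(Z_k-\mu_k)$, so that $Y_{k+1}=\mu_k+\Gamma_k^{1/2}\zeta_k$. The rows and columns of $\Gamma_k^{1/2}$ have norm at most $\sqrt\tau$. By (\ref{e:run2}), the real derivative of the map $\zeta_{k-1}\mapsto\zeta_k$ is
\[
J_k=\Gamma_k^{1/2}\big[D\chi(Y_k)-\operatorname{diag}(\omega_k-1)\,D\phi(Y_k)\big]\Gamma_{k-1}^{1/2}.
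\]
A run is \emph{good} if $\|J_k\|\le\rho_1$ and $|\im Y_{k,i}|\le b/2$ for all $k$ and $i$. Let $I_S$ be the coordinate projector onto the union $S$ of the blocks.

\begin{theorem}\label{p:good}
Uniformly in $v$, except with negligible probability, the run is good and $\|\Gamma_k^{1/2}I_S\|=O(\ln^{-1/16}n)$ for all $k$.
\end{theorem}

\begin{proof}
We use the matrix Bernstein inequality~\cite{Tropp}. If independent centered $d\times d$ matrices $X_i$ satisfy $\|X_i\|\le\nu$, $\|\sum\E X_iX_i^\T\|\le\nu$ and $\|\sum\E X_i^\T X_i\|\le\nu$, then $\|\sum X_i\|\le\lambda$ except with probability $2d\exp(-\lambda^2/3\nu)$, for $0<\lambda\le1$. We take $\lambda=\ln^{-1/4}n$ and $\nu=CL\tau=O(\ln^{-39/8}n)$.

Sites belong to $S$ independently, each with probability at most $T/L=O(\ln^{-1/8}n)$. The matrix $\Gamma_k^{1/2}I_S\Gamma_k^{1/2}$ is a sum of independent positive semidefinite terms of norm at most $\tau$, and its mean has norm at most $T/L$. Bernstein's inequality gives the bound on $\|\Gamma_k^{1/2}I_S\|$.

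In $J_k$, the term with $D\chi$ has norm at most $\rho$. Write $\omega_k-1=(\bar\omega_k-1)+(\omega_k-\bar\omega_k)$. The first part is supported on $S$ and contributes $o(1)$. Given the past, the second part contributes a sum over sites of independent centered matrices, with norms and variance at most $CL\tau$. Hence the event $\mathcal E$ that $\|J_k\|\le\rho_1$ for all $k$ has probability at least $1-\exp(-\ln^4n)$.

Now condition on the blocks. Reversing all angles conjugates the run, so $\im Y_{k,i}$ has mean zero. The density of $\vartheta_i$ is bounded below, so $\vartheta_i$ is a Lipschitz function of a standard Gaussian variable. The Maurey--Pisier inequality~\cite{Pisier} states that $\|F-\E F\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}$ for Lipschitz functions $F$ of a standard Gaussian vector and $q\ge2$.

On $\mathcal E$, the derivative of $\zeta_k$ with respect to the angles of $c_l$ has norm at most $CL\rho_1^{k-l}$. Thus the gradient of $\im Y_{k+1,i}$ with respect to all angles has norm at most $CL\sqrt\tau$. Off $\mathcal E$, its norm is at most $(CL)^{T+2}$. Taking $q=L$ and averaging over the blocks, we obtain
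\[
\|\im Y_{k,i}\|_{L^q}\le C\sqrt L\,\Big(L\sqrt\tau+(CL)^{T+2}e^{-(\ln^4n)/L}\Big)=O(\ln^{-21/16}n)=o(b).
\]
Markov's inequality gives $P(|\im Y_{k,i}|>b/2)\le e^{-L}$, which is negligible.
\end{proof}

The next proposition is the reason for the complex weights.

\begin{theorem}\label{p:swap}
Let $G$ be a monomial of degree at most four in the coordinates of the $Y_k$ and $Z_k$, without conjugates. Let $F(v)$ be its expectation in the run with labels $v$. Then $\E[F(x)\mid s]-F(t)$ is negligible, uniformly in $s$.
\end{theorem}

\begin{proof}
Fix a site $i$, the blocks, and all labels and angles other than $v_i$ and $\vartheta_i$. If $i$ is in no block, then $G$ does not depend on $v_i$. Suppose that $i\in c_k$. The blocks are disjoint, so $v_i$ and $\vartheta_i$ enter the run only through the number
\[
\xi=4Le^{\mathrm i\vartheta_i}\big(v_i-\phi(Y_{k,i})\big),\qquad|\xi|\le9L,
\]
and $Y_k$ does not depend on them. Regard $\xi$ as a free variable. Let $\mathcal H$ be the event that, for every $|\xi|\le10L$, all coordinates of all $Y_l$ lie in the open strip $|\im y|<b$. This event does not involve $v_i$ or $\vartheta_i$.

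We claim that $\mathcal H$ holds whenever the actual run is good. Changing $\xi$ within the disc moves $\zeta_k$ by at most $\delta:=19L\sqrt\tau$. Suppose that $\zeta_l$ moves by at most $\delta$. Then each coordinate of $Y_{l+1}$ moves by at most $\delta\sqrt\tau=o(b)$, and stays in the strip. Along the segment between the two values of $\zeta_l$, the matrix $J_{l+1}$ changes by at most $CL^2\delta\sqrt\tau=o(1)$, so its norm stays below $1$. Thus $\zeta_{l+1}$ also moves by at most $\delta$, and the claim follows. By Proposition~\ref{p:good}, $\mathcal H$ fails with negligible probability.

On $\mathcal H$, $G$ is a holomorphic function of $\xi$ in the disc. Its power series and (\ref{e:phase}) give
\[
\E_{\vartheta_i}G=G|_{\xi=0}+L\big(v_i-\phi(Y_{k,i})\big)\,\partial_\xi G|_{\xi=0},
\]
which is affine in $v_i$. Since $|G|\le n^4$, the function $v_i\mapsto F(v)$ is affine up to a negligible error, uniformly in the other labels. The $x_i$ are independent given $s$, so we may replace them by their means $t_i$ one at a time.
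\end{proof}

\subsection{Choice of Projections}

The choice $\Gamma_k=\Pi$ would make the iteration converge, but $\Pi$ is unknown. Since $\rho$ may be close to $1$, we cannot afford to lose a constant factor in each projection. We avoid this loss by allowing a larger leverage than that of $\Pi$.

\begin{theorem}\label{p:proj}
Let $z$ and $s$ be real random vectors with $\Pi s=s$ and $\E|z-s|^2\le R^2$, and put $V(\Gamma):=\E\langle z,(I-\Gamma)z\rangle$. Let $\tau'\ge\tau_0$ and $0<\epsilon\le1$. Suppose that $\Gamma\in\mathcal K(\tau')$ satisfies $V(\Gamma)\le V(\Gamma')+\epsilon^2R^2$ for all $\Gamma'\in\mathcal K(5\tau')$. Then
\[
\E|\Gamma z-s|^2\le\E|z-s|^2+9\epsilon R^2 .
\]
\end{theorem}

\begin{proof}
Put $e:=z-s$ and $r:=(I-\Gamma)z$. We have $V(\Pi)=\E|(I-\Pi)e|^2\le R^2$, and so $V(\Gamma)\le2R^2$. Consider
\[
\Gamma':=\Gamma+(I-\Gamma)\Pi(I-\Gamma),\qquad
\Gamma'':=I-(I-\epsilon\Pi)(I-\Gamma)(I-\epsilon\Pi).
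\]
Both lie between $0$ and $I$, and their diagonal entries are at most $\tau'+(\sqrt{\tau'}+\sqrt{\tau_0})^2\le5\tau'$. The comparison with $\Gamma'$ gives $\E|\Pi r|^2=V(\Gamma)-V(\Gamma')\le\epsilon^2R^2$. Next,
\[
V(\Gamma'')=V(\Gamma)-2\epsilon\,\E\langle\Pi z,r\rangle+\epsilon^2\,\E\langle\Pi z,(I-\Gamma)\Pi z\rangle .
\]
The last expectation is at most $2V(\Gamma)+2V(\Pi)\le6R^2$. The comparison with $\Gamma''$ therefore gives $2\E\langle\Pi z,r\rangle\le7\epsilon R^2$. Since $s=\Pi z-\Pi e$, it follows that $2\E\langle s,r\rangle\le9\epsilon R^2$. Finally,
\[
\E|\Gamma z-s|^2=\E|e-r|^2=\E|e|^2-2V(\Gamma)+2\E\langle s,r\rangle+\E|r|^2,
\]
and $\E|r|^2\le V(\Gamma)$.
\end{proof}

We now describe the algorithm. Choose an integer $l_0=l_0(K)$ such that $\epsilon:=2/\sqrt{l_0}$ satisfies $\rho^2+10\epsilon\le\rho_1^2$, and put $\tau:=5^{l_0}\tau_0$. Let $R_k:=K\sqrt n\,\rho_1^k$, and let $T$ be the first index with $R_T\le n^{-A-4}$. For $k=0,\dots,T-1$, do the following.
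\begin{enumerate}
\item Compute $Z_k$ on fresh data $v=x$, with new blocks and angles for each datum. Let $\mu_k$ be the real part of the sample mean of $Z_k$. Let $\Sigma_k$ be the real part of the sample mean of $Z_kZ_k^\T$, minus $\mu_k\mu_k^\T$.
\item For $0\le l\le l_0$, solve the semidefinite program $M_l:=\max\{\tr(\Gamma\Sigma_k):\Gamma\in\mathcal K(5^l\tau_0)\}$.
\item Choose $l<l_0$ with the smallest $M_{l+1}-M_l$, and let $\Gamma_k$ attain $M_l$.
\end{enumerate}
Finally, output the real parts of the sample moments of $Y_T$ on fresh data. We use enough data that, with probability $1-1/n$, every sample mean is within $R_T^2/n^5$ of its expectation. By Hoeffding's inequality, $n^{O(A)}$ data suffice. It is enough to solve the programs to the same accuracy.

\begin{theorem}\label{p:mom}
Under (\ref{e:model}) and (\ref{e:lev}), the algorithm runs in time $n^{O(A)}$. With probability at least $1-1/n$, it estimates every moment of $s$ of order at most four to within $n^{-A}$.
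\end{theorem}

\begin{proof}
Let $\tilde Y_k,\tilde Z_k$ be the run with the noiseless labels $v=t$. Define also the real iteration
\[
y_0=0,\qquad z_k=t+\chi(y_k),\qquad y_{k+1}=\mu_k+\Gamma_k(z_k-\mu_k).
\]
Write $\|X\|_2:=(\E|X|^2)^{1/2}$, where the expectation is over $s$, the blocks and the angles. We prove by induction that
\begin{equation}\label{e:ind}
\|y_k-s\|_2\le R_k,\qquad\|\tilde Y_k-y_k\|_2\le\eta R_k,\qquad\text{where }\eta:=\ln^{-1/17}n .
\end{equation}
This is clear for $k=0$. Assume it for $k$, and write $R=R_k$. Negligible quantities and sampling errors are $o(\eta R^2)$, and we absorb them into the error terms.

Put $g:=t-\phi(y_k)$ and $\tilde g:=t-\phi(\tilde Y_k)$. As $\phi(s)-t$ is negligible, both have norm at most $3R$, and $\|\tilde g-g\|_2\le2\eta R$. By (\ref{e:run2}),
\[
\tilde Y_{k+1}-y_{k+1}=\Gamma_k\big[\chi(\tilde Y_k)-\chi(y_k)\big]+\Gamma_k\big[(\bar\omega_k-1)\circ\tilde g\big]+\Gamma_k\big[(\omega_k-\bar\omega_k)\circ\tilde g\big].
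\]
The first term has norm at most $\rho\eta R$. The second has norm $O(R\ln^{-1/16}n)$ by Proposition~\ref{p:good}. The third has norm at most $3R\sqrt{16L\tau}$ by conditional independence. The sum is at most $\rho_1\eta R$, which proves the second bound in (\ref{e:ind}) for $k+1$.

For the first bound, let
\[
\hat z:=t+\chi(\tilde Y_k)+(\bar\omega_k-1)\circ\tilde g
\]
be the mean of $\tilde Z_k$ given $s$ and the past. Since $g$ is independent of the blocks, $\|(\bar\omega_k-1)\circ g\|_2\le3R\sqrt{T/L}$. Hence $\|\hat z-z_k\|_2=O(\eta R)$. Since $\E\omega_{k,i}^2=0$,
\[
\E\tilde Z_k\tilde Z_k^\T=\E\hat z\hat z^\T-\operatorname{diag}\big(\E\,\bar\omega_{k,i}\tilde g_i^2\big).
\]
The diagonal term contributes at most $9\tau R^2$ to a trace against any $\Gamma\in\mathcal K(\tau)$. By Proposition~\ref{p:swap}, the first two moments of $Z_k$ agree with those of $\tilde Z_k$ up to negligible errors. In particular, $|\mu_k-\E z_k|=O(\eta R)$.

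Let $V$ be as in Proposition~\ref{p:proj} for $z=z_k-\E z_k$. By the Cauchy--Schwarz inequality, replacing $z$ by $\hat z-\E\hat z$ in $\E\,z^\T(I-\Gamma)z$ changes it by $O(\eta R\sqrt{V(\Gamma)}+\eta^2R^2)$. Therefore, uniformly over $\Gamma\in\mathcal K(\tau)$,
\begin{equation}\label{e:obj}
\tr(\Gamma\Sigma_k)=a-V(\Gamma)+O(\eta)\big(V(\Gamma)+R^2\big),
\end{equation}
where $a$ does not depend on $\Gamma$.

Because $t+\chi(s)-s$ is negligible, $\|z_k-s\|_2\le(\rho+o(1))R$. Thus $V(\Pi)\le R^2$, and (\ref{e:obj}) gives
\[
a-2R^2\le M_0\le M_1\le\dots\le M_{l_0}\le a+R^2 .
\]
The chosen level $l$ therefore has $M_{l+1}-M_l\le3R^2/l_0$, and $V(\Gamma_k)\le3R^2$. Applying (\ref{e:obj}) to $\Gamma_k$ and to any $\Gamma'\in\mathcal K(5^{l+1}\tau_0)$ with $V(\Gamma')\le V(\Gamma_k)$, we find that $V(\Gamma_k)\le V(\Gamma')+4R^2/l_0$. So Proposition~\ref{p:proj} applies to the centered vectors $z_k-\E z_k$ and $s-\E s$. For the means, $\E y_{k+1}-\E z_k=(I-\Gamma_k)(\mu_k-\E z_k)$ has norm $O(\eta R)$. Adding the two parts,
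\[
\|y_{k+1}-s\|_2^2\le\|z_k-s\|_2^2+(9\epsilon+O(\eta))R^2\le\rho_1^2R^2 .
\]
This completes the induction.

We now have $\|\tilde Y_T-s\|_2\le2R_T$. The moments of $\tilde Y_T$ of order at most four are thus within $8n^3R_T\le8n^{-A-1}$ of those of $s$. Proposition~\ref{p:swap} transfers this to $Y_T$.
\end{proof}

By (\ref{e:ind}), each additional block reduces the error bound by a constant factor, and it adds only one step to the run.

\section{Application to Restricted Boltzmann Machines}

An RBM with visible units $x\in\{\pm1\}^n$ and hidden units $h\in\{\pm1\}^m$ has the distribution
\[
P(x,h\mid\theta)\propto\exp\big(\alpha\cdot x+\beta\cdot h+x^\T Wh\big),\qquad\theta=(\alpha,\beta,W).
\]
Given $h$, the visible layer follows (\ref{e:model}) with $s=\alpha+Wh$. We first use only this property, and let the distribution of $h$ be arbitrary. This also covers the bottom layer of a deep Boltzmann machine. Our conditions are as follows.
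\begin{itemize}
\item[(A1)] $P(\max_i|s_i|>K)\le\exp(-\ln^2n)$.
\item[(A2)] The projector $\Pi$ onto the column space of $W$ satisfies (\ref{e:lev}).
\item[(A3)] $W^\T W\succeq n^{-2K}I$, and the entries of $\alpha$ and $W$ are at most $n^K$ in absolute value.
\item[(A4)] $\E\,q(h)^2\ge n^{-K}|q|^2$ for every multilinear polynomial $q$ of degree at most two, where $|q|$ is the norm of its coefficient vector.
\end{itemize}
Recovery is always understood up to permutations and sign changes of the hidden units.

\begin{theorem}\label{p:weights}
Let $h$ have any distribution, and assume (A1)--(A4). From observations of $x$, in time $n^{O(K+A)}$ and with probability $1-O(1/n)$, one can determine $m$ and estimate all entries of $\alpha$, $W$ and $\E h$ to within $n^{-A}$.
\end{theorem}

\begin{proof}
Conditioning on $\max_i|s_i|\le K$ preserves (\ref{e:model}). It changes the distribution of the data and the moments of $s$ negligibly. By Proposition~\ref{p:mom}, we therefore know the moments of $s$ up to order four to within $n^{-A'}$, for any fixed $A'$.

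The covariance $W\operatorname{Cov}(h)W^\T$ has rank $m$, and its nonzero eigenvalues are at least $n^{-3K}$. This determines $m$. Let the columns of $B$ be the top $m$ eigenvectors of the estimated covariance, and put $y:=B^\T s$. The singular values of $B^\T W$ lie in $[n^{-K}/2,n^{K+1}]$. Hence $h_j=a_j\cdot y+b_j$, for an affine map such that it and its inverse have coefficients at most $n^{O(K)}$.

Consider the form $q\mapsto\E\,q(y)^2$ on polynomials of degree at most two. In the variables $h$, each such polynomial is a multilinear one plus a combination of the $h_j^2-1$. By (A4), the kernel of the form is spanned by the polynomials $(a_j\cdot y+b_j)^2-1$, and all other eigenvalues are at least $n^{-O(K)}$.

Project two independent standard Gaussian vectors onto this kernel. Their quadratic parts are $U=\sum_j\gamma_ja_ja_j^\T$ and $U'=\sum_j\gamma_j'a_ja_j^\T$. Here $\gamma$ and $\gamma'$ are independent Gaussian vectors whose covariance eigenvalues lie between $n^{-O(K)}$ and $n^{O(K)}$. The matrix $UU'^{-1}$ has eigenvectors $a_j$ and eigenvalues $\gamma_j/\gamma_j'$. With probability $1-1/n$, all $|\gamma_j|$ and $|\gamma_j'|$ lie between $n^{-O(K)}$ and $n^{O(K)}$, and the eigenvalues are separated by $n^{-O(K)}$.

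We thus obtain $a_j/|a_j|$ up to sign. The unique element of the kernel with quadratic part $a_ja_j^\T/|a_j|^2$ is $((a_j\cdot y+b_j)^2-1)/|a_j|^2$. Completing the square gives $a_j$ and $b_j$. Now $h$ is a known affine function of $s$, which gives $\E h$. The linear regression of $s$ on $h$ gives $\alpha$ and $W$.

Every spectral gap and every denominator in these steps is at least $n^{-O(K)}$, and every norm is at most $n^{O(K)}$. The standard perturbation bounds for inverses, spectral projectors and simple eigenvectors~\cite{SS} show that the error in the moments is amplified by at most $n^{O(K)}$. We take $A'=A+O(K)$.
\end{proof}

For an RBM, let $w_j$ be the $j$th column of $W$, and let $u_j:=\beta_j+w_j\cdot x$ be the field on the $j$th hidden unit. The following is our main result.

\begin{theorem}\label{p:rbm}
Suppose that an RBM satisfies (A1)--(A3), and that $P(|u_j|\le K\ln n)\ge3/4$ for every $j$. From observations of $x$, in time $n^{O(K+A)}$, one can compute parameters $\hat\theta$ with the following properties, with probability $1-O(1/n)$. The number of hidden units is $m$, every entry of $\hat\theta$ is within $n^{-A}$ of that of $\theta$, and
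\[
\big|\ln P(x\mid\hat\theta)-\ln P(x\mid\theta)\big|\le n^{-A}\quad\text{for every }x\in\{\pm1\}^n .
\]
\end{theorem}

\begin{proof}
Given $x$, the $h_j$ are independent, with means $\tanh u_j$ and variances $\cosh^{-2}u_j$. Let $q$ be as in (A4), and let $q_{jl}$ be its coefficient of $h_jh_l$. The orthogonal expansion of $q$ given $x$ shows that
\[
\E\,q(h)^2\ge q_{jl}^2\,\E\big[\cosh^{-2}u_j\,\cosh^{-2}u_l\big]\ge\tfrac12n^{-4K}q_{jl}^2 .
\]
Subtracting the quadratic part and repeating the argument bounds the linear coefficients, and then the constant term. So (A4) holds with $O(K)$ in place of $K$. Proposition~\ref{p:weights} gives $\alpha$, $W$ and $\E h$ to within $n^{-A'}$.

The function $z\mapsto\E\tanh(z+w_j\cdot x)$ is increasing and takes the value $\E h_j$ at $z=\beta_j$. Its derivative is at least $n^{-2K}/10$ for $|z-\beta_j|\le1$. Also, $|\beta_j|\le n^{K+2}$. Bisection, with sample means and the estimated $w_j$, therefore finds $\beta_j$ to within $n^{-A'+O(K)}$.

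If all parameters are accurate to within $\delta$, the exponent and the logarithm of the normalizing constant each change by at most $(nm+n+m)\delta$. It suffices to take $A'=A+O(K)$.
\end{proof}

It follows that, on any data set, the log-likelihood and every CL of~\cite{YKWT} at $\hat\theta$ are within $2n^{-A}$ of their values at $\theta$.

\subsection{Randomly Perturbed Weights}

We next give a class that is described by its parameters alone. Let $W^0$ be any matrix, and $\alpha,\beta$ any biases, such that for all $i$ and $j$,
\begin{equation}\label{e:width}
\sum_j|w^0_{ij}|\le K\sqrt{\frac mn},\qquad\sum_i|w^0_{ij}|\le K\sqrt{\frac nm},\qquad|\alpha_i|\le K,\qquad|\beta_j+w_j^0\cdot\tanh\alpha|\le K .
\end{equation}
The first two bounds imply $\|W^0\|\le K$, and $K$ plays the role of an inverse temperature.

\begin{theorem}\label{p:random}
Assume (\ref{e:width}) and $m\le n/\ln^7n$. Let $W=W^0+N$, where the entries of $N$ are independent centered Gaussians of variance $\sigma^2/n$, with $1/K\le\sigma\le K$. With probability $1-o(1)$ over $N$, the hypotheses of Proposition~\ref{p:rbm} hold, with a larger constant that depends only on $K$.
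\end{theorem}

\begin{proof}
Projecting $W$ onto the orthogonal complement of the columns of $W^0$ leaves a Gaussian matrix with at least $n-m$ rows. Hence the least singular value of $W$ is at least $\sigma/2$ with high probability. The rows of $W$ have squared norm $O((m+\ln n)/n)$, so $\Pi_{ii}=O(\ln^{-7}n)$. This proves (A2) and (A3).

For the fields we use a cavity argument, as in~\cite{CK}. Let $g\in\mathbb R^d$ be a row or a column of $N$, and put $\nu:=\sigma^2d/n\le K^2$. It enters the exponent as $g\cdot\xi$, where $\xi$ is $x_ih$ or $h_jx$. Let $\langle\cdot\rangle_0$ be the average in the RBM with $g$ set to zero. By Jensen's inequality,
\[
P(|g\cdot\xi|>\lambda)=\frac{\langle\mathbf 1\{|g\cdot\xi|>\lambda\}e^{g\cdot\xi}\rangle_0}{\langle e^{g\cdot\xi}\rangle_0}\le\big\langle\mathbf 1\{|g\cdot\xi|>\lambda\}\,e^{g\cdot(\xi-\langle\xi\rangle_0)}\big\rangle_0 .
\]
By the Cauchy--Schwarz inequality, the mean of the right side over $g$ is at most $2e^{4\nu-\lambda^2/4\nu}$. Take $\lambda=3\sqrt\nu\ln n$, and apply Markov's inequality. With probability $1-o(1)$ over $N$, all rows and columns satisfy $|g\cdot\xi|\le\lambda$ outside an event of $P$-probability $\exp(-\ln^2n)$.

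Outside that event, $|s_i-\alpha_i|\le C\sqrt{m/n}\,\ln n=o(1)$ for all $i$, which proves (A1). Finally, write
\[
u_j=(\beta_j+w_j^0\cdot\tanh\alpha)+w_j^0\cdot(t-\tanh\alpha)+w_j^0\cdot(x-t)+(w_j-w_j^0)\cdot x .
\]
The first term is at most $K$ in absolute value. The second and fourth are $O(\ln n)$ outside the same event. The third has second moment at most $K^2$. Hence $|u_j|\le C\ln n$ with probability at least $3/4$.
\end{proof}

This class contains ordered phases. Take zero biases, $\sigma=1$ and equal weights $w^0_{ij}=10/\sqrt{nm}$. The marginal of $h$ has the log-weight $\sum_i\ln\cosh s_i$. With high probability over $N$, this is at least $49m$ at $h=(1,\dots,1)$. When $|\sum_jh_j|\le m/2$, it is at most $|Wh|^2/2\le(5+2)^2m/2$. So this set has probability at most $e^{-m}$, and it separates two phases of equal weight.

\subsection{Deep Belief Networks}

A sigmoid belief network~\cite{Neal} of depth $D$ has binary layers $x^{(0)},\dots,x^{(D)}$, of which only $x^{(0)}\in\{\pm1\}^n$ is observed. The top layer has an arbitrary distribution. Given the layers above it, $x^{(d-1)}$ follows (\ref{e:model}) with the field $\alpha^{(d)}+W^{(d)}x^{(d)}$. In the conditions below, $n$ is always the number of observed units.

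\begin{theorem}\label{p:deep}
Fix $D$. Suppose that each layer satisfies (A1), (A3) and (A4), and that each $W^{(d)}$ has least singular value at least $1/K$ and leverage at most $\ln^{-12D-6}n$. Then all $\alpha^{(d)}$ and $W^{(d)}$ can be estimated to within $n^{-A}$ in polynomial time, with probability $1-O(1/n)$.
\end{theorem}

\begin{proof}
We use $\tau_0=\ln^{-12D-6}n$ in all layers, and let constants depend on $D$. The preceding proofs remain valid for this smaller $\tau_0$ and in dimensions below $n$. The algorithm of Proposition~\ref{p:weights} uses its data only through expectations of monomials in a run, and it tolerates inverse polynomial errors in them. Suppose that the first $d$ layers have been trained to accuracy $n^{-A'}$. It suffices to estimate these expectations, for a run of layer $d+1$ with the unobserved labels $x^{(d)}$, to within $n^{-A'+O(1)}$.

We chain $d+1$ runs with independent blocks and angles. The first has the labels $x^{(0)}$. If run $e$ ends with $Y_T$, then run $e+1$ has the complex labels
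\begin{equation}\label{e:chain}
L^{5e}f\Big(L^{-5e}\,(\hat W^{(e)})^{+}\big(Y_T-\hat\alpha^{(e)}\big)\Big),
\end{equation}
where $+$ denotes the pseudo-inverse. Each label is $O(L^{5e})$, and the vector (\ref{e:chain}) is an $O(1)$-Lipschitz function of the last $\zeta$ of run $e$. Call the chain good if all $J_k$ have norm at most $\rho_1$ and all arguments of $f$ have imaginary part at most $b/2$ in absolute value.

We first extend Proposition~\ref{p:good}, for any initial labels in $[-1,1]^n$. The bound on $J_k$ was proved conditionally on the past, and the formula for $J_k$ contains no labels, so that bound is unchanged. When all $J_k$ have norm at most $\rho_1$, let $\Lambda_e$ bound the derivative of each $\zeta_k$ of run $e$ with respect to all angles. We have $\Lambda_1\le CL$ and $\Lambda_{e+1}\le CL(\Lambda_e+L^{5e})$, so $\Lambda_e\le L^{5e-3}$. Otherwise the derivatives are at most $L^{O(T)}$, which again contributes a negligible amount. Reversing all angles conjugates the chain. With $q=L$, the Maurey--Pisier inequality bounds the $L^q$ norms of the imaginary parts by $C\sqrt{L\tau}\,L^{5D-3}$ inside the runs, and by $CL^{-5/2}$ in (\ref{e:chain}). Both are $o(b)$, so the chain is good except with negligible probability.

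We next extend Proposition~\ref{p:swap}. In a good chain, change the variable $\xi$ of one site of the first run. By the induction in that proof and the recursion for $\Lambda_e$, each $\zeta_k$ of run $e$ moves by at most $L^{5e-3}$. The induction closes because such displacements move the arguments of $f$ by $o(b)$, and the matrices $J_k$ by at most $CL^{5D-1}\sqrt\tau=o(1)$. So the chain is holomorphic in $\xi$, and we may replace $x^{(0)}$ by its conditional mean with negligible error.

After this replacement, (\ref{e:ind}) shows that the labels of the second run are within $n^{-A'+O(1)}$ of $x^{(1)}$ in root mean square. The chain of the remaining runs with the exact labels $x^{(1)}$ is good except with negligible probability. By the same displacement bound, changing its labels by $\delta\le1$ in norm moves every $Y_k$ and $Z_k$ by at most $\delta\ln^{C}n$. Monomials are bounded by $n^4$, so using the exact labels changes their expectations by $n^{-A'+O(1)}$.

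This removes the first run from the chain. Repeating the argument $d$ times leaves the run of layer $d+1$ with labels $x^{(d)}$, as required. The accuracy exponents are chosen from the top layer downward, and each depends only on $K$, $A$ and $D$.
\end{proof}

\section{Conclusion}

We have shown that gradient steps on logarithmically many block likelihoods, with complex weights, recover the moments of the visible fields for an arbitrary hidden distribution. This gives polynomial-time learning of dense RBMs with nearly linearly many hidden units, including machines in an ordered phase, and of dense belief networks of fixed depth.

The result does not reach $m$ proportional to $n$. The logarithmic loss comes from the disjointness of the blocks and from keeping all iterates in a strip. The method also differs from gradient ascent on the CLs of~\cite{YKWT}, for which we prove no guarantee. It is asymptotic in $n$, and its constants grow quickly with the bound on the visible fields.

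\end{document}
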